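# One Spare Dimension Suffices for Strategic Classification with Private Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strategic classification in Euclidean space. Each agent can move her features within a ball of private radius, and the learner publishes a classifier first and then sees only the manipulated features. Shao, Blum and Montasser (2023) showed that a class of $n$ hypotheses can force $n-1$ mistakes in this model. We show that the linear dependence disappears, for every hypothesis class, once the space has a direction that the original features do not use.

If the original features lie in a known $k$-dimensional proper subspace, the optimal deterministic mistake bound is $\Theta(k\log(1+n/k))$. Adding one irrelevant feature creates such a subspace. If the original features are arbitrary points of the unit ball of $\mathbb R^D$ and the target has margin $\gamma$, a random direction serves the same purpose. It gives $O(\gamma^{-1}\log n)$ mistakes for $e^{\Omega(\gamma^2D)}$ rounds, and the order of this exponent is optimal. For halfspaces we give a linear-time Perceptron that tolerates arbitrary private radii, and we determine the exact exponent: at horizon $(1-\gamma^2)^{-D/2+o(D)}$, the optimal number of mistakes jumps from $O(1)$ to $e^{\Omega(D)}$.

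## 1 Introduction

People who are evaluated by a published rule adjust their features in order to pass it (Hardt et al., 2016). How far they can adjust depends on their money and free time, which the decision maker rarely observes. Shao, Blum and Montasser (2023) model this by giving each agent a manipulation ball whose radius is hidden from the learner.

Their bounds depend on timing. A learner who sees an agent's original features before choosing a classifier makes at most $\log_2 n$ mistakes on a class of size $n$. A learner who must choose first can be forced to make $n-1$ mistakes, even with randomization and even if the original features are disclosed afterwards. A college or a lender typically chooses first and never sees the original features. For such a learner, their only mistake bound comes from trying the hypotheses one at a time.

We show that in Euclidean space this learner can usually do exponentially better. Suppose the application has one extra component on which everyone starts at zero, which takes effort to increase, and which no hypothesis uses. This component changes neither the labels nor the loss of any hypothesis. However, it lets the learner offer a point whose squared distance from *every* agent is an average of her squared distances to points of many hypotheses. Such points can be arranged so that an agent's choice among them identifies a large set of hypotheses that she could have passed.

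In high dimension, no extra component is needed when there is a margin. Every agent starts close to zero along a random direction, and that direction can be used in its place.

**Related work.** The closest work is Shao et al. (2023), whose model we use. Besides the bounds above, they obtain $O(\sqrt{T\log n})$ expected mistakes in $T$ rounds when the original features are disclosed afterwards. We borrow their ordering of hypotheses by distance from the agent. We also borrow their lower-bound device of hiding the target by setting a radius to zero.

When the manipulations form a known graph, the bounds of Ahmadi et al. (2023), Cohen et al. (2024) and Hutton et al. (2026) grow with the degree of the graph or with the horizon. Ahmadi et al. (2024) characterize deterministic learning in that model. Here the degree is infinite and the radii are hidden.

For halfspaces, Dong et al. (2018) study agents who maximize a score, and Chen et al. (2020) study regret under a common radius. Sundaram et al. (2021) allow heterogeneous agents whose types appear in the training data. The Strategic Perceptron of Ahmadi et al. (2021) handles a common radius, possibly unknown, or radii in a known interval of length at most half the margin. Shen et al. (2024) and Balcan and Beyhaghi (2025) develop it further. We adopt its idea of updating on a surrogate point. Our radii are unrestricted, at the price of a condition on the dimension that we prove necessary.

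Useless effort as a screening device is known in economics as an ordeal (Nichols and Zeckhauser, 1982). Our averaging identity is the classical lifting of balls to halfspaces, which Miller et al. (1997) combine with centerpoints. A related convexity underlies multidimensional screening (Rochet and Choné, 1998; Figalli et al., 2011). Lemma 2 is an $\ell_1$ relative of Forster's (2002) scaling theorem, and its proof uses a sensitivity bound in the style of Langberg and Schulman (2010). The weight updates are those of Littlestone and Warmuth (1994).

## 2 Model

**Strategic classification.** The feature space is $\mathbb R^D$ with the Euclidean norm, and $\mathbb B$ is its closed unit ball. Any known Mahalanobis metric reduces to this case. We identify a classifier $f$ with its positive region, a closed set, and write $d(x,f)$ for the distance from $x$ to it. The class $\mathcal H$ consists of nonempty closed sets, and $n=|\mathcal H|$ when it is finite.

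An agent $(x,r,y)$ has an original feature vector $x$, a radius $r\ge0$ and a label $y\in\{+1,-1\}$. If $d(x,f)\le r$, she moves to a nearest point $\Delta$ of $f$ and is accepted, with ties broken arbitrarily. Otherwise she stays at $\Delta=x$ and is rejected. We assume no bound on the radii.

For $\gamma\ge0$, a hypothesis $h$ *fits* the agent *with margin $\gamma$* if
$$y=+1\ \text{ and }\ d(x,h)\le r,\qquad\text{or}\qquad y=-1\ \text{ and }\ d(x,h)>r+\gamma .$$
Fitting with margin $0$ means classifying the agent correctly. The margin concerns $d(x,h)-r$, so the original features need not be separable.

**Online learning.** The following protocol is repeated for $t=1,\dots,T$.

> **Protocol 1.**
> 1. The environment picks $(x_t,r_t,y_t)$. It knows the algorithm and the past, but not the learner's current coins.
> 2. The learner publishes a classifier $f_t$, which need not belong to $\mathcal H$.
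> 3. The agent responds to $f_t$. The learner observes $\Delta_t$, the decision and $y_t$.

This is the setting $(\perp,\Delta)$ of Shao et al., and all our upper bounds hold in it. All our lower bounds hold in the easier setting $(\perp,(x,\Delta))$, where step 3 also reveals $x_t$.

Let $L_\gamma$ be the minimum over $h\in\mathcal H$ of the number of agents that $h$ does not fit with margin $\gamma$. A sequence is *$\gamma$-realizable* if $L_\gamma=0$, and *realizable* if $L_0=0$. Algorithms that use a margin are given $\gamma$.

For a distribution $\pi$ on a finite class and $\alpha\in(0,1)$, define the quantile
$$m_\alpha(x)=\min\{\rho:\ \pi(\{h: d(x,h)\le\rho\})\ge\alpha\}.$$
It is $1$-Lipschitz in $x$, because each $d(\cdot,h)$ is. The hypotheses with $d(x,h)\ge m_{1/2}(x)$ have mass at least $1/2$.

**PAC learning.** The agents in Protocol 1 are drawn i.i.d. from a distribution that some hypothesis fits almost surely, with margin $\gamma$ where a margin is assumed. With probability $1-\delta$, the learner must output a classifier that errs on a fresh agent with probability at most $\varepsilon$.

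## 3 Overview of Results

Shao et al. obtain a logarithmic mistake bound by tailoring the classifier to each agent's original features. We ask whether this advantage can be dispensed with.

> ***Can a learner who commits first and sees only manipulated features make logarithmically many mistakes on every class?***

- **One spare direction (Section 4).** Yes, deterministically and with no margin or boundedness assumption. The optimal bound is $\Theta(k\log(1+n/k))$.
- **No spare direction (Section 5.1).** Yes, with randomization, if the features lie in $\mathbb B$, the margin is $\gamma$, and $D\gtrsim\gamma^{-2}\log T$. Up to the factor $\log T$, this is the usual regime in which margin bounds improve on dimension bounds.
- **Halfspaces and the critical horizon (Sections 5.2 and 5.3).** For halfspaces the learner takes $O(D)$ time per round. It succeeds up to a horizon whose exponent no learner can improve.

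| Original features | Learner | Upper bound | Lower bound |
|---|---|---|---|
| in $\mathbb B$ | deterministic | $n-1$ | $n-1$ (Example 1) |
| in a $k$-dimensional proper subspace | deterministic | $O(k\log(1+n/k))$ (Thm 1) | $\Omega(k\log(1+n/k))$ (Thm 2) |
| in $\mathbb B$, margin $\gamma$, $T\le e^{c\gamma^2D}$ | randomized | $O(\gamma^{-1}\log n)$ (Thm 3) | $\Omega\big(\frac{\log n}{\gamma\log(1/\gamma)}\big)$ (Thm 2) |
| in $\mathbb B$, margin $\gamma$, $T\ge e^{C\gamma^2D}$ | randomized | $n-1$ | $\Omega(\gamma^2n)$ (Thm 5) |

*Table 1: Worst-case mistakes over classes of size $n$. Here $c$ and $C$ are absolute constants, and the theorems give the parameter ranges.*

## 4 One Spare Direction

We first adapt Example 1 of Shao et al. to show that Euclidean geometry alone does not help.

**Example 1.** Let $\mathcal H$ consist of $n$ singletons in $\mathbb B$ that are pairwise more than $2\gamma$ apart, and let the learner be deterministic. If $f_t$ misses $\mathbb B$, the environment sends $(0,1,+1)$. Otherwise it picks $p\in f_t\cap\mathbb B$ and sends $(p,0,-1)$. Each round is a mistake and excludes at most one hypothesis, so some $\gamma$-realizable sequence causes $n-1$ mistakes. For $\gamma=0$ this works for all $n$ and $D$. For $\gamma\le1/4$, a volume argument allows $n=2^D$.

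Now suppose that every $x_t$ lies in a known affine subspace $V$ of dimension $k$, where $1\le k<D$. Any problem on $\mathbb R^k$ takes this form after one feature is appended. Replace $x$ by $(x,0)$ and $h$ by $h\times\mathbb R$, which preserves every distance $d(x,h)$.

**Theorem 1.** *For every class of $n$ hypotheses and every sequence with original features in $V$, the deterministic Algorithm 1 makes at most*
$$16(k+2)(\ln n+L_0)$$
*mistakes. On realizable sequences, the variant that deletes hypotheses instead of halving their weights makes $O(k\log(1+n/k))$ mistakes.*

Together with Example 1, this settles the question for every convex domain of original features. A deterministic logarithmic bound holds for all classes exactly when the domain has empty interior.

To describe the algorithm, translate so that $0\in V$ and fix a unit vector $e\perp V$. Let $Q$ be the space of functions on $V$ of the form
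$$q(x)=\lambda\|x\|^2-2\langle a,x\rangle+b,\qquad a\in V,\quad\lambda,b\in\mathbb R.$$
We call $\lambda$ the leading coefficient. If $q\ge0$ on $V$ and $\lambda>0$, completing the square gives
$$q(x)=\lambda\|x-c(q)\|^2\ \text{ for all }x\in V,\qquad c(q):=\frac a\lambda+\sqrt{\frac b\lambda-\Big\|\frac a\lambda\Big\|^2}\;e. \tag{1}$$
In particular, any average $\sum_h\lambda_h\|x-p_h\|^2$ with $p_h\in h$ is the squared distance to a single point. We use averages in which no hypothesis has much more influence than its weight.

**Definition 1.** Let $\pi$ be a distribution on $\mathcal H$ and $\kappa=2(k+2)$. A family $(q_h)_{h\in\mathcal H}$ in $Q$ is *balanced* if its leading coefficients $(\lambda_h)$ form a probability vector and, for all $h\in\mathcal H$, $x\in V$ and $s\in\mathbb R$,
$$q_h(x)\ge\lambda_h\,d(x,h)^2, \tag{B1}$$
$$|\lambda_hs-q_h(x)|\le\kappa\pi_h\sum_{j\in\mathcal H}|\lambda_js-q_j(x)|. \tag{B2}$$

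> **Algorithm 1: Lifted Halving.** Give each hypothesis weight $1$. In round $t$:
> 1. Let $\pi$ be the normalized weights, and publish
> $$f_t=\Big\{c\Big(\sum_h(1+z_h)q_h\Big):\ (q_h)\text{ balanced},\ z\in\mathbb R^{\mathcal H},\ \|z\|_2\le\tfrac12\Big\}.$$
> 2. After a false negative, let $E=\{h:d(\Delta_t,h)\ge m_{1/2}(\Delta_t)\}$.
> 3. After a false positive, take any pair $((q_h),z)$ that represents $\Delta_t$. Let $E=\{h:\lambda_h>0,\ z_h>0\}$ if this set has mass at least $1/(4\kappa)$. Otherwise let $E=\{h:\lambda_h>0\}$.
> 4. After either kind of mistake, halve the weights in $E$.

The vector $z$ compensates for not observing $x_t$. By moving to a nearest point, the agent optimizes a linear function of $z$ over a Euclidean ball. The optimizer is parallel to the objective, so its positive coordinates name hypotheses that she can reach. Balance ensures that they have mass $\Omega(1/k)$. The proof is in Appendix B.

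The factor $k$ is necessary, however many spare directions there are. Part (c) of the next theorem is used in Section 5, and the proof is in Appendix C.

**Theorem 2.** *Let $n,k\ge2$ and $D\ge k$.*

*(a) For some class of $n$ hypotheses, every deterministic learner makes at least $\frac k2\ln\frac{n+k}{1+k}$ mistakes on some realizable sequence with original features in $\mathbb R^k\times\{0\}$.*

*(b) Let $n\ge k$ and $m=\lfloor\log_kn\rfloor$. For some class of at most $n$ hypotheses, every randomized learner makes at least $\frac m4\lfloor k/2\rfloor$ expected mistakes on some such sequence of length $mk(k+2)$.*

*(c) If also $D\ge m$, the bound in (b) holds for $\frac1{28k}$-realizable sequences with original features in $\mathbb B$, in place of the subspace condition.*

## 5 No Spare Direction

From now on the original features are arbitrary points of $\mathbb B$, and nothing is added to the feature space. By Example 1, the learner must randomize.

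### 5.1 Arbitrary Hypothesis Classes

**Theorem 3.** *Let $D\ge2$ and $\gamma\in(0,1]$. For every class of $n$ hypotheses, with probability at least $1-Te^{-\gamma^2(D-1)/50}$, Algorithm 2 makes at most*
$$\frac{84}{\gamma}\,(\ln n+L_\gamma)$$
*mistakes in $T$ rounds.*

> **Algorithm 2: Random Lifting.** Set $\eta=\gamma/5$ and $\alpha=\gamma/42$, and give each hypothesis weight $1$. In round $t$:
> 1. Let $\pi$ be the normalized weights. Draw a uniformly random unit vector $\xi$, and set $K=\{x\in\mathbb B:|\langle\xi,x\rangle|\le\eta\}$.
> 2. Let $g=\{p:\ \|p-x\|\ge m_\alpha(x)-\eta\text{ for all }x\in\mathbb B\cap\xi^\perp\}$. Publish $f_t=\{p:d(p,g)\le2\eta\}$.
> 3. After a false negative, let $E=\{h:d(\Delta_t,h)\ge m_{1/2}(\Delta_t)\}$.
> 4. After a false positive, let $p$ be a nearest point of $g$ to $\Delta_t$. Let $x'$ be the first point of $K$ on the ray $\{\Delta_t+s(\Delta_t-p):s\ge0\}$, and let $E=\{h:d(x',h)\le m_\alpha(x')\}$. If the ray misses $K$, let $E=\emptyset$.
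> 5. After either kind of mistake, halve the weights in $E$.

The set $g$ omits the points that would let in an agent whom almost all hypotheses reject by more than $\eta$. Lifting along $\xi$ shows that enough points remain for the agents whom most hypotheses accept. Thickening $g$ reveals the direction from which an agent arrived, and the learner retraces her path to a surrogate $x'$. The proof is in Appendix D.

The linear lower bound of Shao et al. (their Theorem 3) uses $n$ singletons in the unit ball of $\mathbb R^n$ with constant margin, and restricts the feature space to $2n+1$ points. If the feature space is all of $\mathbb R^n$, Theorem 3 gives $O(\log n)$ mistakes against the same agents for $e^{\Omega(n)}$ rounds.

For $\gamma\le1/56$ and $n\ge1/\gamma$, Theorem 2(c) with $k=\lfloor1/(28\gamma)\rfloor$ shows that the bound $\gamma^{-1}\log n$ is optimal up to a factor $O(\log(1/\gamma))$.

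### 5.2 Halfspaces

For $B\ge1$, let $\mathcal H_B$ be the class of all halfspaces $\{p:\langle w,p\rangle\ge b\}$ with $\|w\|=1$ and $|b|\le B$. Such a halfspace accepts an agent exactly when $\langle w,x\rangle+r\ge b$.

A Perceptron for this rule produces iterates with $\|w\|<1$. These cannot be deployed directly, because rescaling $w$ changes the relative weight of the hidden radius. We instead complete $w$ to a unit vector along a random direction.

**Theorem 4.** *Let $D\ge3$, $\gamma\in(0,1]$ and $0<\eta<\gamma/2$. On sequences that are $\gamma$-realizable by $\mathcal H_B$, with probability at least $1-T\big(1-(\gamma-2\eta)^2\big)^{(D-2)/2}$, Algorithm 3 makes at most*
$$27/\eta^2+\lceil\log_2B\rceil$$
*mistakes in $T$ rounds. Each round takes $O(D)$ arithmetic operations.*

> **Algorithm 3: Lifted Perceptron.**
>
> *Initialization.* Start with $I=[-B,B]$. While $I$ has length greater than $6$, publish $\{p:p_1\ge b\}$ for the midpoint $b$ of $I$. Intersect $I$ with $(-\infty,b+2]$ after a false negative, and with $[b-2,\infty)$ after a false positive. Then set $w=0$ and let $b$ be the midpoint of $I$.
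>
> *In each later round:*
> 1. Draw $\xi$ uniformly from the unit sphere of a $(D-1)$-dimensional subspace orthogonal to $w$. Set $u_\pm=w\pm\sqrt{1-\|w\|^2}\,\xi$ and $K=\{x\in\mathbb B:|\langle\xi,x\rangle|\le\gamma-2\eta\}$.
> 2. Publish $f_t=\{p:\langle u_+,p\rangle\ge b\}\cup\{p:\langle u_-,p\rangle\ge b\}$.
> 3. After a false negative, let $x'=\Delta_t$. After a false positive, take $u\in\{u_+,u_-\}$ with $\langle u,\Delta_t\rangle\ge b$, and let $x'$ be the first point of $K$ on $\{\Delta_t-su:s\ge0\}$. If there is none, skip step 4.
> 4. After a mistake, add $\frac\eta2\,y_t\,(x',-1)$ to $(w,b)$, and project $w$ onto $\mathbb B$.

With $\eta=\gamma/4$ and constant $B$, this is the classical Perceptron bound $O(1/\gamma^2)$, although the radii are arbitrary and never observed. The proof is in Appendix E.

### 5.3 The Critical Horizon

Theorems 3 and 4 restrict the horizon. The restriction is necessary, even for halfspaces and i.i.d. agents.

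**Theorem 5.** *Let $D\ge2$, let $\gamma,\eta>0$ satisfy $\gamma+3\eta<1$, and let $n\le e^{\eta^2D/16}$. There is a class of at most $n$ halfspaces in $\mathcal H_{1/\eta}$ with the following property. For every randomized learner and every $T$, some $\gamma$-realizable distribution with original features in $\mathbb B$ causes, with probability at least $1/4$, at least*
$$\Big\lfloor\min\Big\{\frac{\eta^2n}{64},\ \frac T{4D}\big(1-(\gamma+3\eta)^2\big)^{D/2}\Big\}\Big\rfloor$$
*mistakes in $T$ rounds.*

The proof is in Appendix F. Taking $\eta=\gamma\le1/8$ gives $\lfloor\gamma^2n/64\rfloor$ mistakes once $T\ge e^{17\gamma^2D}$. Hence, when $\gamma^2D$ is large compared with $\log(1/\gamma)$, the horizon in Theorem 3 is optimal up to the constant in the exponent. For halfspaces the constants match as well.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and $c>0$, and put $c^*=\frac12\ln\frac1{1-\gamma^2}$. Consider $\mathcal H_B$ with margin $\gamma$ and $T=\lceil e^{cD}\rceil$, as $D\to\infty$.*

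- *If $c<c^*$, then for every fixed $B$, Algorithm 3 with a suitable $\eta$ makes $O(1)$ mistakes with probability $1-e^{-\Omega(D)}$.*
- *If $c>c^*$ and $B$ is a large enough constant, then every learner can be forced to make $e^{\Omega(D)}$ mistakes with probability at least $1/4$.*

*Proof.* Apply Theorems 4 and 5 with a sufficiently small constant $\eta$. In the latter, take $n=\lfloor e^{\eta^2D/16}\rfloor$. ∎

### 5.4 Results in the PAC Learning Model

Our algorithms update only after mistakes, so the standard longest-survivor conversion applies. The details are in Appendix A.5.

**Corollary 2.** *Let $M$ be the realizable mistake bound of Theorem 1, 3 or 4, rounded up. In the corresponding setting,*
$$T=(M+1)\Big\lceil\frac1\varepsilon\ln\frac{2(M+1)}\delta\Big\rceil$$
*samples suffice for PAC learning from manipulated features. For Theorems 3 and 4, we require that the stated failure probability at this $T$ be at most $\delta/2$.*

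## 6 Discussion and Open Problems

In Euclidean space, a spare direction largely replaces advance knowledge of the agent, and high dimension supplies such a direction when there is a margin. Our classifiers do ask agents for effort that has no other use. Still, Algorithm 1 never asks for more total effort than the median hypothesis would. The same holds for Algorithm 2 outside its failure event.

**Other metrics.** If the extra effort is additive, a simpler construction works in any metric space $(\mathcal X,d)$. Give $\mathcal X\times\mathbb R$ the metric $d(p,p')+|s-s'|$, let agents start at $(x,0)$, and publish $\{(p,s):s\ge m_{1/2}(p)\}$, with $\pi$ uniform on the version space. Since $m_{1/2}$ is $1$-Lipschitz, this set is at distance exactly $m_{1/2}(x)$ from the agent. A rejected agent reveals $x$. An accepted agent lands at some $(p,m_{1/2}(p))$ and can reach every $h$ with $d(p,h)\le m_{1/2}(p)$. Each mistake therefore halves the version space. This covers $\ell_1$ costs with one unused coordinate. It would be interesting to know which other norms behave in this way.

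**Remaining gaps.** We make no efficiency claim for Algorithms 1 and 2. The exact horizon exponent for arbitrary classes is open, as is the logarithmic gap in Theorem 2(b) and (c). All our results assume a known metric.

## References

- S. Ahmadi, H. Beyhaghi, A. Blum, K. Naggita. The strategic perceptron. EC, 2021.
- S. Ahmadi, A. Blum, K. Yang. Fundamental bounds on online strategic classification. EC, 2023.
- S. Ahmadi, K. Yang, H. Zhang. Strategic Littlestone dimension: improved bounds on online strategic classification. arXiv:2407.11619, 2024.
- M.-F. Balcan, H. Beyhaghi. The active and noise-tolerant strategic perceptron. arXiv:2512.01783, 2025.
- Y. Chen, Y. Liu, C. Podimata. Learning strategy-aware linear classifiers. NeurIPS, 2020.
- L. Cohen, Y. Mansour, S. Moran, H. Shao. Learnability gaps of strategic classification. COLT, 2024.
- J. Dong, A. Roth, Z. Schutzman, B. Waggoner, Z. S. Wu. Strategic classification from revealed preferences. EC, 2018.
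- A. Figalli, Y.-H. Kim, R. McCann. When is multidimensional screening a convex program? J. Economic Theory, 2011.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- M. Hardt, N. Megiddo, C. Papadimitriou, M. Wootters. Strategic classification. ITCS, 2016.
- C. Hutton, A. Melrod, H. Shao. On randomized algorithms in online strategic classification. arXiv:2602.06257, 2026.
- M. Langberg, L. Schulman. Universal ε-approximators for integrals. SODA, 2010.
- N. Littlestone, M. Warmuth. The weighted majority algorithm. Information and Computation, 1994.
- G. Miller, S.-H. Teng, W. Thurston, S. Vavasis. Separators for sphere-packings and nearest neighbor graphs. JACM, 1997.
- A. Nichols, R. Zeckhauser. Targeting transfers through restrictions on recipients. American Economic Review, 1982.
- J.-C. Rochet, P. Choné. Ironing, sweeping, and multidimensional screening. Econometrica, 1998.
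- H. Shao, A. Blum, O. Montasser. Strategic classification under unknown personalized manipulation. NeurIPS, 2023. arXiv:2305.16501.
- L. Shen, N. Ho-Nguyen, K.-H. Giang-Tran, F. Kılınç-Karzan. Mistake, manipulation and margin guarantees in online strategic classification. arXiv:2403.18176, 2024.
- R. Sundaram, A. Vullikanti, H. Xu, F. Yao. PAC-learning for strategic classification. ICML, 2021.

## A Technical Lemmas

### A.1 Weighted majority

**Lemma 1.** *Suppose a learner starts with unit weights and changes them only after a mistake, by halving the weights in a set $E$. Suppose $E$ always has at least an $\alpha$ fraction of the total weight and contains no hypothesis that fits the current agent with margin $\gamma$. Then the learner makes at most $\frac2\alpha(\ln n+L_\gamma)$ mistakes. If $L_\gamma=0$ and $E$ is deleted instead, it makes at most $\frac2\alpha\ln(1+\alpha n)$ mistakes.*

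*Proof.* After $M$ mistakes the total weight is at most $ne^{-\alpha M/2}$, while the best hypothesis has weight at least $2^{-L_\gamma}$. This gives the first bound.

Under deletion, each mistake removes at least one hypothesis and never removes the target. If $\alpha n\le1$, then $M\le n\le\frac2\alpha\ln(1+\alpha n)$. Otherwise, at most $1/\alpha$ hypotheses remain after $\lceil\alpha^{-1}\ln(\alpha n)\rceil$ mistakes, and at most $1/\alpha-1$ further mistakes occur. Hence $M\le\alpha^{-1}(1+\ln(\alpha n))\le\frac2\alpha\ln(1+\alpha n)$. ∎

### A.2 Balancing a subspace

**Lemma 2.** *Let $\ell\ge1$, let $W\subseteq\mathbb R^N$ be a subspace of dimension at most $\ell$, and let $\pi$ be a probability vector. There is a probability vector $\lambda$ such that*
$$\lambda_i|\phi_i|\le\ell\,\pi_i\sum_j\lambda_j|\phi_j|\qquad\text{for all }i\in[N],\ \phi\in W.$$

*Proof.* The case $N=1$ is trivial, so let $N\ge2$. Let $F_i$ be the set of probability vectors that satisfy the $i$-th inequality for every $\phi\in W$. It is closed and contains the face $\{\lambda_i=0\}$.

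We first show that the sets $F_i$ cover the simplex. Fix $\lambda$ and equip $U=\{(\lambda_i\phi_i)_i:\phi\in W\}$ with the $\ell_1$ norm. By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $b^1,\dots,b^m$ be such a basis of $U$, where $m\le\ell$. Every $u\in U$ then satisfies $|u_i|\le s_i\|u\|_1$, where $s_i=\sum_j|b^j_i|$. Since $\sum_is_i=m\le\ell$, some $i$ has $s_i\le\ell\pi_i$. For this $i$ we have $\lambda\in F_i$.

Now suppose $\bigcap_iF_i=\emptyset$, and let $\delta_i(\lambda)$ be the distance from $\lambda$ to $F_i$. With indices modulo $N$, the map
$$\lambda\mapsto\Big(\frac{\delta_{i+1}(\lambda)}{\sum_j\delta_j(\lambda)}\Big)_{i\in[N]}$$
is a continuous self-map of the simplex. By Brouwer's theorem it has a fixed point $\lambda$. There, $\delta_{i+1}(\lambda)=0$ implies $\lambda_i=0$, which implies $\delta_i(\lambda)=0$. Some $\delta_i(\lambda)$ vanishes by the covering property, so all of them vanish. This is a contradiction. ∎

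### A.3 Spherical caps

**Lemma 3.** *Let $v$ be uniform on the unit sphere of $\mathbb R^N$, where $N\ge2$, and let $s\in(0,1)$. Then*
$$\Pr(|v_1|\ge s)\le(1-s^2)^{(N-1)/2},\qquad \Pr(v_1\ge s)\ge\frac{(1-s^2)^{(N-1)/2}}{2N}.$$

*Proof.* Put $a=(N-1)/2$. The variable $Y=1-v_1^2$ has density $Cy^{a-1}(1-y)^{-1/2}$ on $(0,1)$, for a normalizing constant $C$. Hence
$$\Pr(Y\le y_0)=y_0^a\int_0^1Cu^{a-1}(1-y_0u)^{-1/2}\,du\le y_0^a,$$
which gives the first bound.

Let $\omega_N$ be the volume of the unit ball of $\mathbb R^N$. The cap $\{v_1\ge s\}$ projects onto a ball of volume $\omega_{N-1}(1-s^2)^a$, and the sphere has area $N\omega_N\le2N\omega_{N-1}$. This gives the second bound. ∎

### A.4 Hiding the target

**Lemma 4.** *Let $\mu$ be a distribution on hypotheses and $\nu$ a distribution on agents. Suppose that:*

1. *every classifier errs on an agent drawn from $\nu$ with probability at least $\tau$;*
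2. *each agent in the support of $\nu$ is fitted with margin $\gamma$ by $h\sim\mu$ with probability at least $1-\beta$;*
3. *if some $h$ in the support of $\mu$ does not fit such an agent $(x,r,y)$ with margin $\gamma$, then $y=-1$ and $h$ fits $(x,0,-1)$ with margin $\gamma$.*

*Let $\mathcal D_h$ draw from $\nu$ and set the radius to zero whenever $h$ does not fit with margin $\gamma$. Then $\mathcal D_h$ is $\gamma$-realizable. If $h\sim\mu$ and $T$ agents are drawn from $\mathcal D_h$, every learner in the setting $(\perp,(x,\Delta))$ makes at least $M=\lfloor\min\{\tau T,1/(2\beta)\}\rfloor$ mistakes with probability at least $1/4$.*

*Proof.* Realizability follows from condition 3. Fix a tie-breaking rule, and consider a reference run of the learner on unmodified agents from $\nu$. By condition 1, its number of mistakes stochastically dominates $\mathrm{Bin}(T,\tau)$, which is at least $\lfloor\tau T\rfloor$ with probability at least $1/2$.

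Condition on a reference run with at least $M$ mistakes. By condition 2, an independent $h\sim\mu$ fits the agents of its first $M$ mistakes with probability at least $1-M\beta\ge1/2$.

On this event, run the learner with the same coins on the same agents, modified according to $h$. Up to the $M$-th mistake, every modified agent is a negative agent who was rejected in the reference run. She is still rejected with radius zero, and she produces the same feedback. By induction, the two runs agree through the $M$-th mistake. ∎

### A.5 From mistake bounds to PAC bounds

*Proof of Corollary 2.* Let $u=\lceil\varepsilon^{-1}\ln(2(M+1)/\delta)\rceil$. Redraw $\xi$, if the algorithm uses one, only after mistakes. Run at most $M+1$ phases, each with a fixed classifier. A phase ends at a mistake or after $u$ correct rounds. In the latter case, stop and output its classifier.

The direction used in a phase is independent of that phase's agents, so the union bounds in Appendices D and E still apply. Thus, except with probability $\delta/2$, at most $M$ phases end in a mistake and a classifier is output. The probability that some phase has a classifier with error above $\varepsilon$ that survives $u$ rounds is at most $(M+1)e^{-\varepsilon u}\le\delta/2$. ∎

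## B Proof of Theorem 1

Fix a round, and write $f$, $(x,r,y)$ and $\Delta$ for its classifier, agent and response. In the deletion variant, $\mathcal H$ denotes the surviving hypotheses. We show that $f$ is closed and that Lemma 1 applies with $\gamma=0$ and
$$\alpha=\frac1{4\kappa}=\frac1{8(k+2)}.$$
Both bounds then follow.

**The classifier is closed.** Every member of a balanced family is nonnegative, by (B1). For $\|z\|_2\le1/2$, the function $\sum_h(1+z_h)q_h$ is therefore nonnegative, with leading coefficient in $[1/2,3/2]$. So it defines a point $c$ through (1), and
$$0\le q_h(v)\le3\|v-c\|^2\qquad\text{for all }v\in V,\ h\in\mathcal H.$$

Take a convergent sequence of points of $f$, together with representations of them. By this inequality, the functions $q_h$ are uniformly bounded on the unit ball of $V$. Since $Q$ is finite-dimensional, a subsequence of the representations converges. The conditions in Definition 1 are closed and $c(\cdot)$ is continuous, so the limit point lies in $f$.

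**Every $x\in V$ satisfies $d(x,f)\le m_{1/2}(x)$.** Let $S=\{h:d(x,h)\le m_{1/2}(x)\}$, so that $\pi(S)\ge1/2$. For $h\in S$, let $p_h$ be a nearest point of $h$ to $x$. As $v$ ranges over $V$ and $s$ over $\mathbb R$, the vectors
$$\big(s-\|v-p_h\|^2\big)_{h\in S}=\big((s-\|v\|^2)+2\langle v,p_h\rangle-\|p_h\|^2\big)_{h\in S}$$
lie in a subspace of dimension at most $k+2$. Apply Lemma 2 to this subspace and to $\pi(\cdot\mid S)$, obtaining $\lambda$.

Set $q_h(v)=\lambda_h\|v-p_h\|^2$ for $h\in S$, and $q_h=0$ otherwise. Condition (B1) holds because $p_h\in h$. Condition (B2) holds because $(k+2)\pi_h/\pi(S)\le\kappa\pi_h$. Taking $z=0$ gives a point $c\in f$ with
$$\|x-c\|^2=\sum_{h\in S}\lambda_h\,d(x,h)^2\le m_{1/2}(x)^2.$$

**False negatives.** Here $\Delta=x$ and $r<d(x,f)\le m_{1/2}(x)$. Every $h\in E$ therefore rejects the agent, and $\pi(E)\ge1/2$.

**False positives.** Let $((q_h),z)$ be the representation of $\Delta$ chosen by the algorithm. Put
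$$\rho=\|x-\Delta\|=d(x,f)\le r,\qquad \psi_h=\lambda_h\rho^2-q_h(x).$$
By (B1),
$$\lambda_h>0\ \text{ and }\ \psi_h\ge0\quad\Longrightarrow\quad d(x,h)\le\rho\le r. \tag{2}$$

For any $z'$ with $\|z'\|_2\le1/2$, the pair $((q_h),z')$ represents a point $c'\in f$. By (1) and because $\Delta$ is a nearest point,
$$\sum_h(1+z'_h)\psi_h=\Big(\sum_h(1+z'_h)\lambda_h\Big)\big(\rho^2-\|x-c'\|^2\big)\le0, \tag{3}$$
with equality at $z'=z$. Thus $z$ maximizes $\langle\cdot,\psi\rangle$ over the ball of radius $1/2$. Write $E_0=\{h:\lambda_h>0\}$ and $E_1=\{h\in E_0:z_h>0\}$.

*Case $\psi\ne0$.* The maximizer is unique, so $z=\psi/(2\|\psi\|_2)$. Also, $\psi_h>0$ forces $\lambda_h>0$, since $q_h\ge0$. Hence $E_1=\{h:\psi_h>0\}$, and by (2) every member of $E_1$ accepts the agent.

Let $P$ and $N$ be the sums of the positive and negative parts of the coordinates of $\psi$. Equality in (3) gives $\frac32P\ge\frac12N$, so $P\ge\|\psi\|_1/4$. Summing (B2) with $s=\rho^2$ over $E_1$ gives $P\le\kappa\,\pi(E_1)\|\psi\|_1$. Therefore $\pi(E_1)\ge1/(4\kappa)$, and the algorithm selects $E=E_1$.

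*Case $\psi=0$.* By (2), every member of $E_0\supseteq E_1$ accepts the agent. Dividing (B2) by $s$ and letting $s\to\infty$ gives $\lambda_h\le\kappa\pi_h$, so $\pi(E_0)\ge1/\kappa$. Whichever set the algorithm selects has mass at least $1/(4\kappa)$.

In all cases, $E$ has mass at least $\alpha$ and consists of hypotheses that misclassify the agent. ∎

## C Proof of Theorem 2

**A gadget.** Let $e_1,\dots,e_k$ be the first $k$ standard basis vectors, and let $\bar e=k^{-1/2}\sum_ie_i$. The gadget with center $o$ consists of the $k+2$ agents
$$a_+=(o,\,1,\,+1),\qquad a_0=\Big(o-\bar e,\ \sqrt{2+k^{-1/2}},\ -1\Big),\qquad a_i=\Big(o+2e_i,\ \sqrt{5-2/k},\ -1\Big)\quad(i\in[k]).$$

Every classifier errs on one of them. Indeed, a classifier that accepts $a_+$ contains a point $o+c$ with $\|c\|\le1$. If $c_i\ge1/(2k)$ for some $i\le k$, then $\|c-2e_i\|^2\le5-2/k$, and $a_i$ is accepted. Otherwise $\sum_{i\le k}c_i<1/2$, so $\|c+\bar e\|^2\le2+k^{-1/2}$, and $a_0$ is accepted.

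The singleton $\{o+e_j\}$ fits the following agents with margin $1/(4k)$:

- $a_+$, whose distance from it is $1$;
- $a_0$, whose distance $\sqrt{2+2k^{-1/2}}$ exceeds her radius by at least $k^{-1/2}/4$;
- each $a_i$ with $i\ne j$, whose distance $\sqrt5$ exceeds her radius by at least $1/(\sqrt5k)$;
- $(o+2e_j,0,-1)$, whose distance is $1$.

We place gadget centers at least $6$ apart. Each hypothesis contains exactly one point $o+e_j$ per gadget. Points of other gadgets are at distance at least $3>\sqrt5+1/(4k)$ from a gadget's agents, so they do not affect the statements above.

**Part (a).** For every map $\chi:[n]\to[k]$, place a gadget with center $o_\chi\in\mathbb R^k\times\{0\}$. For $\ell\in[n]$, let $h_\ell=\{o_\chi+e_{\chi(\ell)}:\chi\in[k]^{[n]}\}$.

While $s\ge2$ hypotheses are consistent, the environment picks a map $\chi$ that splits them into parts of size at most $\lceil s/k\rceil$. It sends an agent of that gadget on which $f_t$ errs. At most $\lceil s/k\rceil<s$ hypotheses become inconsistent, so the sequence stays realizable. The new count $s'$ satisfies
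$$s'+k\ge(1-1/k)(s+k)\ge e^{-2/k}(s+k).$$
Reaching $s=1$ therefore takes at least $\frac k2\ln\frac{n+k}{1+k}$ rounds, each of which is a mistake.

**Part (b).** Use $m$ gadgets with centers $o_1,\dots,o_m\in\mathbb R^k\times\{0\}$, and the hypotheses $h_\sigma=\{o_j+e_{\sigma_j}:j\in[m]\}$ for $\sigma\in[k]^m$. Draw $\sigma$ uniformly, and run $m$ phases of $k(k+2)$ rounds each.

In phase $j$, apply Lemma 4 with $\nu$ uniform on gadget $j$, $\tau=1/(k+2)$ and $\beta=1/k$. The agents of this phase depend on $\sigma$ only through $\sigma_j$. The earlier phases are independent of $\sigma_j$ and can be treated as part of the learner's coins. Each phase thus contributes at least $\frac14\lfloor k/2\rfloor$ expected mistakes. The random sequence does not depend on the learner's coins, so some fixed sequence attains the bound.

**Part (c).** Repeat (b) with centers $o_j=5u_j$, where $u_1,\dots,u_m$ are orthonormal. The centers are $5\sqrt2>6$ apart, and all original features have norm at most $7$. Scaling by $1/7$ puts them in $\mathbb B$ and leaves margin $1/(28k)$. ∎

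## D Proof of Theorem 3

In each round, $x_t$ is chosen before $\xi$ is drawn. By Lemma 3 and a union bound, with probability at least
$$1-Te^{-\eta^2(D-1)/2}=1-Te^{-\gamma^2(D-1)/50},$$
every $x_t$ lies in the set $K$ of its round. We show that on this event Lemma 1 applies with $\alpha=\gamma/42$, which proves the theorem. Fix a round, write $f=f_t$, and let $K_0=\mathbb B\cap\xi^\perp$. The sets $g$ and $f$ are closed.

**Distances from $K_0$.** We claim that
$$m_\alpha(x_0)-\eta\le d(x_0,g)\le m_{1/2}(x_0)\qquad\text{for all }x_0\in K_0. \tag{4}$$
The first inequality is the definition of $g$.

For the second, let $\rho=m_{1/2}(x_0)$ and $S=\{h:d(x_0,h)\le\rho\}$. For $h\in S$, choose $u_h$ with $x_0+u_h\in h$ and $\|u_h\|\le\rho$. Expectations and probabilities below refer to $h\sim\pi(\cdot\mid S)$. Let $\bar u$ be the projection of $\mathbb E[u_h]$ onto $\xi^\perp$, and set
$$c=x_0+\bar u+\sqrt{\rho^2-\|\bar u\|^2}\;\xi .$$
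Since $\|c-x_0\|=\rho$, it suffices to prove that $c\in g$.

Take any $x=x_0+v\in K_0$, so that $v\perp\xi$ and $\|v\|\le2$. Define
$$\theta=\|c-x\|,\qquad R_h=\sqrt{\rho^2+\|v\|^2-2\langle v,u_h\rangle},\qquad a=\big|\rho-\|v\|\big|.$$
Expanding $\|c-x\|^2$ gives $\theta^2=\mathbb E[R_h^2]$. Because $\|u_h\|\le\rho$, we have $R_h\ge\|u_h-v\|\ge d(x,h)$ and $R_h\ge a$. Moreover, $a\le\theta\le\rho+\|v\|\le a+4$. Markov's inequality for $R_h^2-a^2$ yields
$$\Pr(R_h>\theta+\eta)\le\frac{\theta^2-a^2}{(\theta+\eta)^2-a^2}\le\frac{\theta-a}{\theta-a+\eta}\le\frac4{4+\eta}.$$
Since $\pi(S)\ge1/2$, it follows that
$$\pi\big(\{h:d(x,h)\le\theta+\eta\}\big)\ge\frac{\eta}{2(4+\eta)}=\frac{\gamma}{2(20+\gamma)}\ge\alpha .$$
Thus $\|c-x\|\ge m_\alpha(x)-\eta$ for every $x\in K_0$. So $c\in g$, and (4) holds.

**Distances from $K$.** Each point of $K$ is within $\eta$ of $K_0$, and the three functions in (4) are $1$-Lipschitz. Hence $m_\alpha(x)-3\eta\le d(x,g)\le m_{1/2}(x)+2\eta$ for $x\in K$. As $d(x,f)=\max\{0,d(x,g)-2\eta\}$ and $5\eta=\gamma$,
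$$m_\alpha(x)-\gamma\le d(x,f)\le m_{1/2}(x)\qquad\text{for all }x\in K. \tag{5}$$

Now let $(x,r,y)$ be the current agent, with $x\in K$, and let $\Delta$ be her response.

**False negatives.** We have $\Delta=x$ and, by (5), $r<m_{1/2}(x)$. Every member of $E$ rejects the agent, and $\pi(E)\ge1/2$.

**False positives.** We first show that $x'$ exists and lies on the segment $[x,\Delta]$. If $\Delta\in K$, then $x'=\Delta$. Otherwise the agent moved, and the point $p$ of step 4 satisfies
$$\|x-\Delta\|+2\eta=d(x,g)\le\|x-p\|\le\|x-\Delta\|+\|\Delta-p\|\le\|x-\Delta\|+2\eta .$$
Equality holds throughout, so $p\ne\Delta$ and $\Delta$ lies between $x$ and $p$. The ray of step 4 therefore passes through $x$. Since $K$ is closed and contains $x$, the first point of $K$ on the ray exists and lies on $[x,\Delta]$.

The set $E$ has mass at least $\alpha$ by the definition of $m_\alpha$. For $h\in E$, applying (5) at $x'$ gives
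$$d(x,h)\le\|x-x'\|+m_\alpha(x')\le\|x-x'\|+\|x'-\Delta\|+\gamma=\|x-\Delta\|+\gamma\le r+\gamma .$$
So no member of $E$ fits the agent with margin $\gamma$. ∎

## E Proof of Theorem 4

Let $(w^*,b^*)$ describe the target. Positive agents satisfy $b^*-\langle w^*,x\rangle\le r$, and negative agents satisfy $b^*-\langle w^*,x\rangle>r+\gamma$.

**Initialization.** A false negative gives $b^*-1\le r<b+1$. A false positive gives $b-1\le r<b^*+1$. Hence $b^*$ stays in $I$. Each mistake replaces the length $|I|$ by at most $|I|/2+2$, so this stage ends after at most $\lceil\log_2B\rceil$ mistakes. At that point $|b-b^*|\le3$.

Write $\theta=(w,b)$ and $\theta^\circ=(w^*,b^*-\eta)$. When the main stage begins,
$$\|\theta-\theta^\circ\|^2\le1+3.5^2<13.5.$$

**The main stage.** Apply Lemma 3 in dimension $D-1$ and take a union bound. With the probability stated in the theorem, every $x_t$ of this stage lies in the set $K$ of its round. Assume this event, and consider a mistake on an agent $(x,r,y)$ with response $\Delta$.

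Put $\ell(p)=b-\langle w,p\rangle$ and $\ell^\circ(p)=b^*-\eta-\langle w^*,p\rangle$. Since $u_+$ and $u_-$ are unit vectors,
$$d(p,f_t)=\max\Big\{0,\ \ell(p)-\sqrt{1-\|w\|^2}\,|\langle\xi,p\rangle|\Big\}. \tag{6}$$

After a false negative, $x'=x$. By (6), $\ell(x')>r\ge\ell^\circ(x')+\eta$.

After a false positive, $x'$ exists and lies on $[x,\Delta]$. This is immediate if $\Delta\in K$. Otherwise the agent moved, and $\Delta$ is her nearest point in the halfspace with normal $u$, so the ray of step 3 passes through $x\in K$. By (6) and $x'\in K$,
$$\ell(x')\le\|x'-\Delta\|+\gamma-2\eta .$$
On the other hand,
$$\ell^\circ(x')\ge\ell^\circ(x)-\|x-x'\|>r+\gamma-\eta-\|x-x'\|\ge\|x'-\Delta\|+\gamma-\eta .$$

In both cases, the vector $v=(x',-1)$ satisfies $\|v\|^2\le2$ and
$$y\langle\theta^\circ-\theta,v\rangle=y\big(\ell(x')-\ell^\circ(x')\big)>\eta .$$
Adding $\frac\eta2yv$ to $\theta$ therefore decreases $\|\theta-\theta^\circ\|^2$ by at least $\eta^2-\eta^2/2=\eta^2/2$. The projection does not increase it, because $w^*\in\mathbb B$. So the main stage has at most $27/\eta^2$ mistakes.

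Sampling $\xi$ takes one Gaussian vector and one projection. Finding $x'$ requires solving one quadratic and two linear inequalities in $s$. Each round thus takes $O(D)$ operations. ∎

## F Proof of Theorem 5

**Construction of the class.** We need unit vectors $w_1,\dots,w_n$ such that
$$\big|\{i:\langle w_i,v\rangle>\eta\}\big|\le32/\eta^2\qquad\text{for every unit vector }v. \tag{7}$$
Draw them independently and uniformly from $\{\pm D^{-1/2}\}^D$. Let $j=\lceil32/\eta^2\rceil$, and fix a $\frac12$-net of the unit sphere with at most $5^D$ points.

If (7) fails, some set $J$ of $j$ indices has $\|\sum_{i\in J}w_i\|>j\eta$. Then $\sum_{i\in J}\langle w_i,u\rangle>j\eta/2$ for some $u$ in the net. For fixed $J$ and $u$, Hoeffding's inequality bounds the probability of this event by $e^{-jD\eta^2/8}$. The total failure probability is at most
$$5^Dn^je^{-jD\eta^2/8}\le5^De^{-jD\eta^2/16}\le(5/e^2)^D<1 .$$
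Fix vectors satisfying (7). Let $\rho=1/\eta>3$ and $h_i=\{p:\langle w_i,p\rangle\ge\rho\}$, and let $\mu$ pick the index $i$ uniformly.

**Construction of the agents.** Put $r=\rho-\gamma-2\eta>1$. With probability $1/2$, the distribution $\nu$ returns $(0,\rho,+1)$. Otherwise it returns $(v,r,-1)$, with $v$ uniform on the unit sphere.

Every $h_i$ fits the positive agent. Since $d(v,h_i)=\rho-\langle w_i,v\rangle$, the hypothesis $h_i$ fits $(v,r,-1)$ with margin $\gamma$ whenever $\langle w_i,v\rangle\le\eta$. It always fits $(v,0,-1)$ with margin $\gamma$. By (7), conditions 2 and 3 of Lemma 4 hold with $\beta=32/(\eta^2n)$.

**Every classifier errs under $\nu$.** A classifier that rejects the positive agent errs with probability at least $1/2$. Any other classifier contains a point $su$ with $\|u\|=1$ and $0\le s\le\rho$. If $\langle u,v\rangle\ge\gamma+3\eta$, then
$$\|v-\rho u\|=\sqrt{\rho^2+1-2\rho\langle u,v\rangle}\le\rho+\frac1{2\rho}-\langle u,v\rangle\le r .$$
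The ball of radius $r$ around $v$ then contains both $0$ and $\rho u$. By convexity it contains $su$, so the negative agent at $v$ is accepted. By Lemma 3, condition 1 of Lemma 4 holds with
$$\tau=\frac1{4D}\big(1-(\gamma+3\eta)^2\big)^{D/2}.$$

Lemma 4 now gives $\lfloor\min\{\tau T,\eta^2n/64\}\rfloor$ mistakes with probability at least $1/4$, on average over $i$. The same therefore holds for at least one of the distributions $\mathcal D_{h_i}$. ∎
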